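# Finding a Homogeneous Hierarchy for Ward's Linkage Is PLS-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** A binary cluster hierarchy is *homogeneous*, in the sense of Arslan and Koditschek, if sibling clusters are always at least as close to each other as either is to their parent's sibling. For single, complete, average and minimax linkage, the batch agglomerative algorithm returns such a tree. For Ward's linkage it need not, although a homogeneous tree always exists and can be recognized in linear time. We ask whether any efficient algorithm can find one, and prove that the problem is PLS-complete for unweighted points with integer coordinates. Thus no polynomial-time method guarantees Ward homogeneity unless every polynomial local search problem is solvable in polynomial time. In fixed dimension the problem is polynomial.

**Keywords:** Homogeneity, Ward's Linkage, Nearest Neighbor Interchange, Local Search, PLS-Completeness

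## 1. Introduction

Hierarchical clustering of a changing dataset calls for a notion of a good tree that can be checked and repaired locally. Arslan and Koditschek [1] proposed homogeneity, together with an anytime procedure that removes violations by nearest neighbor interchange (NNI) moves. They proved that the procedure terminates for five common linkages. Among them, Ward's linkage [12] is especially attractive, since each local test needs only three cluster sizes and three centroids.

For the other four linkages, the existence of a homogeneous tree has a second, constructive proof: the batch algorithm produces one [1, Proposition 4]. That proof uses strong reducibility, which Ward's linkage lacks. For Ward's linkage, the only existence proof in [1] is a potential argument over a superexponential set of trees. This paper asks whether a Ward-homogeneous tree can be found efficiently by any method at all.

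### 1.1 Contributions of The Paper

We show that finding a Ward-homogeneous tree is complete for the class PLS of polynomial local search problems (Theorem 1). The points are distinct and unweighted, and no initial tree is prescribed. The result therefore concerns the homogeneity criterion itself, and applies to agglomerative, divisive, incremental and anytime algorithms alike.

The main difficulty is that homogeneity is a weak condition. Each split is compared with at most four alternatives, so a misplaced point deep in a subtree is never tested at the root. We construct datasets on which every homogeneous tree must nevertheless evaluate a given circuit correctly on two successive inputs.

### 1.2 A Brief Summary of Related Literature

NNI moves are also used in incremental clustering [7]. Jowhari [6] studied them as local search for Dasgupta's cost. His local optima are the homogeneous trees of average linkage, and he showed that the batch tree is one of them.

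PLS was introduced by Johnson, Papadimitriou and Yannakakis [5]. The closest hardness result is due to Manthey, Morawietz, van Rhijn and Sommer [9]: finding a 2-means clustering that no single-point move improves is PLS-complete. That result does not imply ours, because the root split of a homogeneous tree is not tested against all single-point moves. Brauer [2] proved PLS-completeness for a discrete variant of $k$-means. Yan et al. [13] proved PLS-hardness for a weighted triplet objective on trees. We know of no earlier work on the complexity of Ward homogeneity.

Two ingredients of our proof are borrowed. Letting copies of a circuit take turns holding the current solution is a classical device in PLS reductions [8, 11]. Adding a multiple of the identity to make an arbitrary matrix Euclidean, without affecting comparisons of clusterings, is the constant shift embedding of Roth et al. [10].

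### 1.3 Organization of The Paper

Section 2 fixes notation. Section 3 restates Ward homogeneity in terms of splits and shows how to prescribe their costs. Section 4 gives the reduction and its proof, and Section 5 concludes.

## 2. Background & Notation

### 2.1 Datasets and Ward's Linkage

A dataset is a family of points $x_y\in\mathbb Z^m$, written in binary and indexed by a set $J$ of size $n$. We identify points with their labels. For nonempty $S\subseteq J$, the sum of squared errors about the centroid is
$$\mathrm{SSE}(S)=\sum_{y\in S}\|x_y\|^2-\frac1{|S|}\Big\|\sum_{y\in S}x_y\Big\|^2 .\tag{1}$$
Ward's linkage of disjoint sets $A,B$ is
$$\zeta_W(A,B)=\mathrm{SSE}(A\cup B)-\mathrm{SSE}(A)-\mathrm{SSE}(B).\tag{2}$$
Equivalently, it is $|A||B|/(|A|+|B|)$ times the squared distance between their centroids.

### 2.2 Hierarchies and Homogeneity

A hierarchy is a rooted binary tree with leaf set $J$. A *cluster* is the set of leaves below a node. A *split* of a set is a partition of it into two nonempty parts.

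**Definition 1** ([1]). A hierarchy is *$\zeta_W$-homogeneous* if
$$\zeta_W(I,I')\le\min\big(\zeta_W(I,C),\,\zeta_W(I',C)\big)$$
whenever $I,I'$ are the children of a cluster whose sibling is $C$.

### 2.3 Polynomial Local Search

A problem in PLS [5] has solutions of polynomial length and an integer objective. In polynomial time one can produce some solution, evaluate the objective, and either find a better neighbor or report that there is none. The task is to find a solution with no better neighbor. A reduction maps instances to instances and maps local optima back to local optima, both in polynomial time.

The following restatement of the definition is a standard PLS-complete problem [3, 5].

> **LOCAL-OPT.** Given a Boolean circuit that maps each $w\in\{0,1\}^q$ to a string $\sigma(w)\in\{0,1\}^q$ and a $\kappa$-bit integer $v(w)\ge0$, find $w$ with $v(\sigma(w))\le v(w)$.

We may assume that gates have at most two arguments and that each output bit has its own gate.

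## 3. Homogeneity for Ward's Linkage

Let $K$ be a cluster with child $I$ and sibling $C$. The *transfer of $I$ to $C$* is the NNI move that replaces the split $\{K,C\}$ by $\{K\setminus I,\ C\cup I\}$. Substituting (2) into Definition 1 gives:

**Lemma 1.** *A hierarchy is $\zeta_W$-homogeneous if and only if no transfer strictly lowers the total SSE of the two parts of the split it changes.*

We call a transfer that lowers this total a *violation*. The batch algorithm can leave violations:

**Proposition 1.** *There are four points in the plane whose agglomerative Ward hierarchy is not homogeneous.*

*Proof.* Take $(0,3),(0,7),(-3,0),(3,0)$, labelled $1,\dots,4$. The smallest linkage between singletons is $\zeta_W(1,2)=8$. Next, $\zeta_W(3,4)=18$ is smaller than $\zeta_W(12,3)=\zeta_W(12,4)=68/3$. So the root split is $\{12,34\}$. However, $\zeta_W(1,34)=6<8$. ∎

The termination argument of [1] gives an upper bound on the complexity:

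**Proposition 2.** *Finding a $\zeta_W$-homogeneous hierarchy is in PLS.*

*Proof.* Let the neighbors of a tree be the results of its violations. Let $\Lambda_d$ be the sum, over interior nodes of depth $d$, of the linkage between their children. A violation at depth $d$ raises $\Lambda_d$ and leaves all earlier sums unchanged.

By (1) and (2), each $n!\,\Lambda_d$ is an integer between $0$ and $n!\,\mathrm{SSE}(J)$. Use these integers as the digits of the objective, with depth $0$ most significant. Every neighbor is then better, so the local optima are exactly the homogeneous trees. ∎

To construct hard datasets we prescribe the costs of splits. Use each label $y\in J$ also as a variable. For a quadratic form $Q$ in these variables, let $Q(S)$ be its value at the indicator vector of $S$. The *$Q$-cost* of a split $\{S,S'\}$ is
$$\frac{Q(S)}{|S|}+\frac{Q(S')}{|S'|}.$$
The forms need not be positive semidefinite, and they can be ranked in strict priority:

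**Lemma 2.** *Given a list of quadratic forms with integer coefficients, one can compute in polynomial time distinct integer points with the following property. Any two splits of the same set compare in total SSE exactly as their lists of costs compare lexicographically.*

The proof is in Appendix A.

## 4. Hardness of Homogeneous Clustering

Our main result is:

**Theorem 1.** *Finding a $\zeta_W$-homogeneous hierarchy of a set of distinct integer points is PLS-complete.*

We reduce from LOCAL-OPT. Every homogeneous tree will have three arms. The upper arm holds the computation of the circuit on some input $w$. The lower arm holds its computation on $\sigma(w)$. The third arm stores the unused points, sorted so that one needed by the lower arm comes last. The test at the root then compares $v(w)$ with $v(\sigma(w))$.

### 4.1 The Construction

**Tokens.** Create *slots* $1,\dots,L$: first the input bits, then the gates in topological order, then one last slot.

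- An input slot has two *tokens*, with values $0$ and $1$.
- A gate slot has one token for each assignment of the gate's arguments. Its value is the resulting output.
- Slot $L$ has a single *final* token.

Take four copies of these tokens, called *families* and indexed by $j\in\mathbb Z_4$. Let $M$ be the total number of tokens. Two distinct tokens *conflict* in the following cases.

- (C1) They have the same family and slot.
- (C2) They have the same family, and one is a gate token that assigns to the other's slot a value different from the other's value.
- (C3) Their families are $j$ and $j+2$.
- (C4) One is in family $j$, in the slot computing the $i$th bit of $\sigma$. The other is in input slot $i$ of family $j+1$, and their values differ.

The *trace* $\mathrm{Tr}_j(w)$ consists of the $L$ tokens of family $j$ that describe the computation on $w$, including the final token.

**Points.** Put $N=600M^2$. There are three *anchors* $a,b,\omega$, with $2N-1$, $2N-1$ and $N-1$ *fillers* respectively. Each token $t$ has three *light* points: a *carrier* $p_t$, a *cargo* $u_t$ and a *ballast* $z_t$. Thus $n=5N+3M\le6N$. The ballast of the final token of family $j$ is called its *seal* and is denoted by $c_j$.

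The *home* $h_j$ of family $j$ is $a$ for even $j$ and $b$ for odd $j$. A token $t$ and its light points have the home $h(t)$ of their family. We write $h'(t)$ for the other one of $a,b$.

Fillers, cargos and ballasts are *passengers*. Each has two *hosts*. Both hosts of a filler are its anchor, and the hosts of $u_t$ and $z_t$ are $p_t$ and $h(t)$. Order the passengers as follows: fillers, then cargos by increasing slot, then seals, then the remaining ballasts.

**Forms controlling the shape.** For a passenger $y$ with hosts $g,g'$, define
$$G_y=(y-g)(y-g').$$
Then $G_y(S)=1$ if $S$ separates $y$ from both hosts, and $G_y(S)=0$ otherwise. Next, let $R=ab$. Finally, give carriers, cargos and ballasts the coefficients $d_y=1,3,11$ respectively, and define
$$D=\sum_t\ \sum_{y\in\{p_t,u_t,z_t\}}d_y\,(y-h(t))(y-\omega)+\sum_{\{t,t'\}}(p_t-\omega)(p_{t'}-\omega).$$
Here $\{t,t'\}$ ranges over unordered pairs of distinct tokens. Every summand is nonnegative on sets, and $0\le D(S)\le16M^2$.

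**Forms controlling the computation.** We write the forms $Q_1,\dots,Q_5$ without the variable $\omega$, and then replace every variable $y$ by $y-\omega$. Thus the formulas below give the value on a set that avoids $\omega$, and $Q_k(S)=Q_k(J\setminus S)$. The form $D$ has the same symmetry.

Let $e_{j,i}$ be the sum of the variables $u_t$ over slot $i$ of family $j$. Define
$$\begin{aligned}
P_1&=\sum_{\{t,t'\}\text{ in conflict}}u_tu_{t'},\\
P_2&=\sum_j\Big(\sum_{i=2}^Le_{j,i}(h_j-e_{j,i-1})+c_j(c_j-e_{j,L})\Big),\\
P_3&=\sum_je_{j-1,1}(e_{j,L}-c_j).
\end{aligned}$$
Let $r^k_{tt'}$ be the sum of the coefficients of those monomials of $P_k$ that have one factor in $\{u_t,z_t\}$ and the other in $\{u_{t'},z_{t'}\}$. Set
$$Q_k=P_k-\sum_{\{t,t'\}}r^k_{tt'}\,p_tp_{t'}\qquad(k=1,2,3).$$
With $\gamma_t=4$ in even families and $\gamma_t=3$ in odd families, set
$$Q_4=\sum_th'(t)\,(p_t+z_t-\gamma_tu_t).$$

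The last form records $v$. Put $\Theta=2^{\kappa+2}$. Let $v_t=2^i$ if $t$ has value $1$ and lies in the slot computing bit $i$ of $v$, where $0\le i<\kappa$. Otherwise let $v_t=0$. Assign weights as follows.

- The anchor $a$ has weight $10M\Theta$, and $b$ has weight $0$.
- A non-final cargo $u_t$ has weight $\Theta-2v_t\ge\Theta/2$.
- A final cargo has weight $-L\Theta$ minus the weight of its home.
- A seal has weight $1$. Every other light point has weight $\Theta$.

For $h\in\{a,b\}$, let $\ell_h$ be the linear form with these weights on $h$ and the light points whose home is $h$. With $\mu(s)=(2N+s)(n-2N-s)$, set
$$Q_5=\sum_{h\in\{a,b\}}\ell_h\cdot\Big(\mu(L)\,h+\big(\mu(L+1)-\mu(L)\big)\sum_{j:\,h_j=h}c_j\Big).$$

**The dataset.** Apply Lemma 2 to the forms of Table 1, in the order listed. There are polynomially many forms, and their coefficients have polynomial length.

**Table 1: The forms, in decreasing priority**

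| Form | Purpose |
|---|---|
| $G_y$, in passenger order | attaches each passenger to a host |
| $R$ | separates $a$ from $b$ at the root |
| $D$ | shapes the three arms |
| $Q_1$ | penalizes conflicts |
| $Q_2$ | penalizes gaps in a trace |
| $Q_3$ | penalizes an unsealed trace in the presence of the preceding family |
| $Q_4$ | rewards extending a trace |
| $Q_5$ | compares values of $v$ |

### 4.2 The Shape of a Homogeneous Hierarchy

Fix any homogeneous hierarchy of this dataset. To exhibit a violation, it suffices to find a transfer that lowers one cost and leaves all earlier costs unchanged.

We use two estimates. First,
$$0\le D(S)/|S|<1/30\qquad\text{whenever }|S|\ge N.\tag{3}$$
Second, moving a few points between large sets has little effect on the denominators:

**Lemma 3.** *Suppose a transfer moves at most three points, and both parts have at least $N$ points before and after it. Suppose $|Q|\le16M^2$ on these four sets. If $Q$ increases on neither part and drops by at least $1$ on some part, then the $Q$-cost decreases.*

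*Proof.* The change is at most $-1/n+2\cdot16M^2\cdot3/N^2\le-1/(6N)+0.16/N<0$. ∎

The highest-priority forms determine the bottom of the tree:

**Lemma 4.** *Each passenger can be assigned to one of its hosts so that the following holds. Starting from any anchor or carrier, and adding its passengers one at a time in order, gives a sequence of clusters.*

*Proof.* We use induction along the passenger order. Let $y$ be the next passenger. Call the following sets *units*: each anchor or carrier together with the passengers assigned to it so far, and each unassigned passenger. The units are clusters and partition $J$. All forms before $G_y$ vanish on unions of units.

Let $K$ be the smallest cluster containing $y$ and one of its hosts. Let $K'\ni y$ and $K''$ be its children. Both are unions of units, and $G_y(K')=1$.

If $K'\ne\{y\}$, transfer the child of $K'$ containing $y$ to $K''$. If $K'=\{y\}$ and $K''$ is not a unit, transfer a child of $K''$ containing a host of $y$ to $K'$. In either case the new parts are unions of units on which $G_y$ vanishes, so we have a violation.

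Hence $K'=\{y\}$, and $K''$ is the unit of a host. Assign $y$ to that host. ∎

Call an anchor or carrier together with all its assigned passengers a *stack*. The stack of a carrier is a *truck*. There are four kinds of truck $T$:
$$\begin{array}{c|cccc}
T&\{p_t\}&\{p_t,u_t\}&\{p_t,u_t,z_t\}&\{p_t,z_t\}\\\hline
D(T)/|T|&1&2&5&6
\end{array}\tag{4}$$
We call the first kind *bare*, the third *full* and the fourth *spent*.

**Lemma 5.** *The children of the root are $U$ and $V\cup W$, where $U,V,W$ are clusters, $\omega\in W$, and each of $U,V$ contains one of $a,b$. Each of these three* arms *is built in the tree from the stack of its anchor by adding trucks one at a time.*

*Proof.* All sets in this proof are unions of stacks, so every $G_y$ vanishes on them.

If the smallest cluster containing $a$ and $b$ were not the root, transferring one of its children to its sibling would lower the $R$-cost to zero. So the root separates $a$ from $b$. Consequently $R$ vanishes in the transfers below.

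Call a union of trucks *light*. If a light set $F$ consists of $\nu$ trucks, then
$$D(F)=\sum_{y\in F}d_y+\binom\nu2\ \ge\ |F|.$$
Suppose a light cluster $F$ has a sibling $S$ containing two anchors, and choose $S$ minimal. Then both children of $S$ contain an anchor. Transferring either child to $F$ lowers the $D$-cost from at least $1$ to less than $2/30$, by (3). So no such $F$ exists, which gives the three arms.

Each arm is built from its anchor's stack by adding light clusters. Suppose one of these, $F$, has $\nu\ge2$ trucks. Let its children $F_1,F_2$ have $\nu_1,\nu_2$ trucks. Then $D(F)=D(F_1)+D(F_2)+\nu_1\nu_2$, and $\nu_1\nu_2/|F|\ge(\nu-1)/(3\nu)\ge1/6$. Hence some child, say $F_1$, satisfies
$$D(F_1)/|F_1|\le D(F)/|F|-1/6.$$
By (3), transferring $F_2$ to the sibling of $F$ is a violation. ∎

**Lemma 6.** *The set $U\cup V$ contains at most one truck. Such a truck is bare and lies in the arm of its home.*

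*Proof.* Call a truck in $U$ or $V$ *stray* if its home is not in its arm. Let $\nu_U,\nu_V$ count the trucks in these arms. Let $s_U,s_V$ be the sums of $d_y$ over the points of their stray trucks. Then
$$D(U)=D(V\cup W)=s_U+\binom{\nu_U}2,\qquad D(V)=s_V+\binom{\nu_V}2,\qquad D(W)=\binom{\nu_U+\nu_V}2 .$$
If $\nu_U\ge2$ or $s_U>0$, transfer the last truck of $U$ to $V\cup W$. If $\nu_V\ge1$ and either $\nu_U+\nu_V\ge2$ or $s_V>0$, transfer the last truck of $V$ to $W$. Both transfers are violations by Lemma 3.

So there is at most one truck, and it is the sibling of its home's stack. If it has a passenger, transfer the last one to that stack. This passenger moves from one host to the other, so all $G_y$ still vanish, as does $R$. By (4), the truck's term in the $D$-cost drops by at least $1$. By (3), this is a violation. ∎

### 4.3 Proof of Correctness

Call a partition $(U,V,W)$ of $J$ *regular* if:

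- each part contains one anchor, with $\omega\in W$;
- every passenger lies with one of its hosts;
- every light point outside $W$ lies with its home;
- at most one carrier lies outside $W$.

The arms form a regular partition. For any regular partition, the forms $G_y,R,D$ vanish on $U$, $V$, $W$, $V\cup W$ and $U\cup W$.

Let $X$ and $Y$ be the sets of light points in $U$ and $V$, and let $Z=X\cup Y$. On a set of light points, we evaluate $P_k$ with $a=b=1$. Since at most one carrier lies outside $W$, for $k=1,2,3$ we have
$$Q_k(U)=P_k(X),\qquad Q_k(V)=P_k(Y),\qquad Q_k(W)=P_k(Z).\tag{5}$$
Each of $X,Y$ involves families of only one parity, so $P_3(X)=P_3(Y)=0$. Moreover,
$$Q_4(U)=Q_4(V)=0,\qquad Q_4(W)=\#\{\text{carriers and ballasts in }Z\}-\sum_{u_t\in Z}\gamma_t.\tag{6}$$

The form $P_1$ is nonnegative. On a set where $P_1=0$, each $e_{j,i}$ is $0$ or $1$, so every summand of $P_2$ is nonnegative. Call a set *consistent* if $P_1=P_2=0$ on it. In a consistent set:

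- the cargos with a given home form an initial segment of one trace, by (C1)–(C3);
- a seal is present only if the final cargo of its family is present.

In particular, $P_3\ge0$ on consistent sets.

If $X\neq\emptyset$, the *top* of $U$ is its carrier if it has one, and otherwise its last passenger. The top is a child of $U$. The top of $V$ is defined in the same way. We use three transfers:

- *Popping $U$* transfers the top of $U$ to $V\cup W$.
- *Popping $V$* transfers the top of $V$ to $W$.
- *Swapping* transfers $W$ to $U$, giving the root split $\{V,U\cup W\}$.

Moving a top into $W$ preserves regularity, because the carrier of a popped passenger lies in $W$. Removing a top from $X$, $Y$ or $Z$ does not increase $P_1$. If $P_1=0$, it does not increase $P_2$ either. Indeed, when the top is a cargo, no later cargo and no seal of its family is present in $Z$.

The lower arm is larger than $W$, and this makes it shed points whenever there is a penalty:

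**Lemma 7.** *The set $Z$ is consistent.*

*Proof.* Otherwise, let $k\in\{1,2\}$ be the first index with $P_k(Z)>0$. Then $0\le P_k(Y)\le P_k(Z)$. If $Y\ne\emptyset$, popping $V$ leaves the earlier costs zero. By (5), it changes the $Q_k$-cost by at most
$$\frac{P_k(Y)}{|V|(|V|-1)}-\frac{P_k(Z)}{|W|(|W|+1)}.$$
This is negative, since $|W|+1\le N+3M+1<2N\le|V|-1$.

So $Y=\emptyset$ and $Z=X$. Swapping now lowers the $Q_k$-cost at the root from a positive value to zero, a violation. ∎

It follows that only $Q_5$ matters when we pop $U$ or swap. Let $h$ be the anchor of $U$, and let $\varepsilon\in\{0,1\}$ be the number of seals in $X$. The $Q_5$-cost of the root split is $n\Phi_h(X)$, where
$$\Phi_h(X)=\ell_h(X\cup\{h\})\,\frac{\mu(L+\varepsilon)}{\mu(|X|)}.$$
After a swap it is given by the same formula for $Y$ and the anchor of $V$. If $X$ consists of the cargos of a trace of $w$ and $\varepsilon$ seals, then $|X|=L+\varepsilon$, and so
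$$\Phi_h(X)=-\Theta-2v(w)+\varepsilon.\tag{7}$$

**Lemma 8.** *Either $X$ is exactly the set of cargos of a trace, or $X=\emptyset$ and $b\in U$.*

*Proof.* Suppose $X\neq\emptyset$, and let $y$ be the top of $U$.

If $y$ is a seal, then $X$ consists of the cargos of a trace and that seal. Popping $U$ is a violation by (7).

If $y$ is neither a seal nor a final cargo, its weight is at least $\Theta/2$. We have $\ell_h\le13M\Theta$ on every set, and
$$1\le\frac{\mu(s)}{\mu(s-1)}\le1+\frac1{2N}\qquad(1\le s\le3M).$$
Writing $\ell'=\ell_h\big((X\setminus\{y\})\cup\{h\}\big)$, we get
$$\ell'\,\frac{\mu(|X|)}{\mu(|X|-1)}\le\ell'+\frac{13M\Theta}{2N}<\ell'+\frac\Theta2\le\ell_h(X\cup\{h\}).$$
Thus $\Phi_h(X\setminus\{y\})<\Phi_h(X)$, and popping $U$ is again a violation.

So $y$ is a final cargo, and $X$ is the set of cargos of a trace.

Finally, suppose $X=\emptyset$ and $a\in U$. Then $\Phi_a(X)\ge10M\Theta$. On the other hand, $\ell_b\le3M\Theta$ and $\mu(L+1)/\mu(0)\le2$ give $\Phi_b(Y)\le6M\Theta$. So swapping is a violation. ∎

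**Lemma 9.** *We have $P_3(Z)=0$, and $Y$ contains only cargos and at most one seal.*

*Proof.* If $X=\emptyset$, then $P_3(Z)=P_3(Y)=0$. Otherwise $X$ is the set of cargos of a trace of some family $j$, and
$$P_3(Z)=e_{j-1,1}+(e_{j+1,L}-c_{j+1}),\tag{8}$$
with the right side evaluated on $Y$.

Suppose this is positive. Then $Y\ne\emptyset$. Also $c_{j+1}\notin Y$, since otherwise consistency would make (8) zero. Hence popping $V$ preserves consistency and does not increase $P_3(Z)$. It enlarges $W$, while $Q_3$ stays zero on the lower arm. So it lowers the $Q_3$-cost, a violation.

If $Y$ contained a carrier or a ballast other than a seal, the top of $V$ would be such a point. Popping it keeps $P_1,P_2,P_3$ zero and lowers $Q_4(W)$ by $1$. This is a violation by (6) and Lemma 3. ∎

When $X$ holds $\mathrm{Tr}_j(w)$, Lemma 9, (8) and (C4) show that the cargos of $Y$ form an initial segment of $\mathrm{Tr}_{j+1}(\sigma(w))$. It remains to prove that the lower arm cannot stop short:

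**Lemma 10.** *The set $Y$ contains a final cargo.*

*Proof.* Suppose not. Then $Z$ consists only of cargos. All trucks lie in $W$, and each is full or spent.

For a token $t$ whose truck is full, define
$$\delta(t)=\big(P_1(Z_t),\,P_2(Z_t),\,P_3(Z_t),\,2-\gamma_t\big),\qquad Z_t=Z\cup\{u_t,z_t\}.$$
Let $t^*$ be the next token of a trace extending $Y$. If $X$ holds $\mathrm{Tr}_j(w)$, use $\mathrm{Tr}_{j+1}(\sigma(w))$. If $X=\emptyset$, use a trace of an even family, which is possible because $a\in V$. The truck of $t^*$ is full, and
$$\delta(t^*)=(0,0,0,2-\gamma_{t^*}).$$
This also holds when $t^*$ is final, since its ballast is then the seal.

We first show that the trucks of $W$ are sorted. Let $T,T'$ be consecutive trucks, added in that order to a cluster $S$. Transferring $S$ to $T'$ replaces $\{S\cup T,T'\}$ by $\{S\cup T',T\}$. All $G_y$ and $R$ vanish on these sets.

If $T$ is full and $T'$ is spent, this transfer lowers the $D$-cost, by (3) and (4). So all full trucks come after all spent ones.

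Now suppose both are full, with tokens $t,t'$. The $D$-cost is unchanged, and $Q_1,\dots,Q_4$ vanish on each full truck. The complement of $S\cup T$ consists of $U$, $V$ and the full trucks of a set $\mathcal F$ of tokens, with $t'\in\mathcal F$. The terms $r^k p\,p$ in $Q_k$ cancel exactly the interactions between different full trucks. Since $P_k(Z)=0$, this gives
$$Q_k(S\cup T)=\sum_{s\in\mathcal F}\delta_k(s)\quad(k\le3),\qquad Q_4(S\cup T)=Q_4(W)+\sum_{s\in\mathcal F}\delta_4(s).$$
The transfer replaces $t'$ by $t$ in $\mathcal F$. It therefore changes these four costs by $(\delta(t)-\delta(t'))/|S\cup T|$. Homogeneity forces $\delta(t')\le\delta(t)$ lexicographically.

Consequently the last truck $T$ of $W$ is full, and its token $t$ satisfies $\delta(t)\le\delta(t^*)$. Each of $P_1,P_2,P_3$ is nonnegative when the preceding ones vanish. So all three vanish on $Z_t$, and $\gamma_t\ge\gamma_{t^*}$.

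The home of $t$ lies in $V$. Indeed, if $X$ holds a trace, every further token with the same home as $X$ conflicts with it, by (C1) or (C3). If $X=\emptyset$, then $\gamma_{t^*}=4$, so $t$ belongs to an even family.

Transfer $T$ to $V$. The resulting partition is regular, and $Q_1,Q_2,Q_3$ vanish on both new parts by (5). By (6), $Q_4$ stays zero on the lower arm and drops by $\gamma_t-2\ge1$ on $W$. By Lemma 3 this is a violation. ∎

*Proof of Theorem 1.* Membership in PLS is Proposition 2. For hardness, take any homogeneous hierarchy of the constructed dataset. By Lemmas 9 and 10, $Y$ consists of the cargos of a trace and at most one seal.

If $X=\emptyset$, then $b\in U$ and $\Phi_b(X)=0$, whereas $\Phi_a(Y)<0$ by (7). Swapping would be a violation.

So, by Lemma 8, $X$ holds a trace $\mathrm{Tr}_j(w)$. Then $Y$ holds $\mathrm{Tr}_{j+1}(\sigma(w))$, and it contains the seal because (8) vanishes. Since swapping is not a violation, (7) gives
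$$-\Theta-2v(w)\ \le\ -\Theta-2v(\sigma(w))+1.$$
The values are integers, so $v(\sigma(w))\le v(w)$. Thus $w$ solves LOCAL-OPT, and it can be read from the input tokens in $U$. ∎

### 4.4 A Brief Discussion of Computational Properties

A proposed Ward hierarchy can be checked with $O(nm)$ arithmetic operations, using cluster sizes and centroids [1]. Theorem 1 shows that this cheap test does not lead to a cheap construction. In particular, no efficient choice of initial tree and order of moves makes the anytime procedure polynomial, unless all of PLS is solvable in polynomial time.

The dimension of our datasets grows with the circuit, and some growth is necessary:

**Proposition 3.** *For fixed $m$, a $\zeta_W$-homogeneous hierarchy can be found in polynomial time.*

*Proof.* Split $J$ so as to minimize the total SSE of the two parts, and recurse on each part. No transfer can improve an optimal split, so the tree is homogeneous by Lemma 1. Each of the $n-1$ optimal splits can be computed with $n^{O(m)}$ arithmetic operations [4]. ∎

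Table 2 summarizes the situation for the five linkages of [1].

**Table 2: Finding a homogeneous hierarchy**

| Linkage | Batch tree always homogeneous? | Complexity |
|---|---|---|
| Single, complete, average, minimax | yes [1] | polynomial [1] |
| Ward, fixed dimension | no, for $m\ge2$ (Proposition 1) | polynomial (Proposition 3) |
| Ward, arbitrary dimension | no | PLS-complete (Theorem 1) |

## 5. Conclusions

The termination theorem of [1] treats Ward's linkage alongside linkages for which homogeneous trees are easy to construct. We have shown that Ward's case is different. Its homogeneous trees can encode solutions to any polynomial local search problem, even when all points have unit weight.

The result is a worst-case statement about exact homogeneity. The reduction uses coordinates of polynomial bit length and exponential magnitude. It leaves open the complexity for polynomially bounded coordinates, and for tests that allow a fixed relative tolerance.

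## Appendix A. Realizing Quadratic Forms by Integer Points

*Proof of Lemma 2.* Let the forms be $F_1,\dots,F_r$. Let $B\ge1$ be an integer bounding the sum of the absolute values of the coefficients of each form.

The $F_i$-costs of two splits differ by at most $4B$. A nonzero difference has absolute value at least $n^{-4}$, since it is a sum of four fractions with denominators at most $n$. Put
$$\beta=4Bn^4+1,\qquad F=2\sum_{i=1}^r\beta^{\,r-i}F_i .$$
Any finite sum $4B(\beta^{-1}+\beta^{-2}+\cdots)$ is less than $n^{-4}$. Hence comparing $F$-costs is the same as comparing the lists of costs lexicographically.

Let $H$ be the symmetric matrix of $F$. Its entries are integers of polynomial length. We construct integer points with Gram matrix $\lambda\,\mathrm{Id}-H$.

Order the labels. For each pair $y<y'$, create a coordinate in which $x_y$ is $1$, $x_{y'}$ is $-H_{yy'}$, and all other points are $0$. This gives the required off-diagonal inner products.

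Choose an integer $\lambda$, of polynomial length, such that $\lambda-H_{yy}$ exceeds the current squared norm of $x_y$ for every $y$. Write each deficit as a sum of polynomially many integer squares. This is possible from its binary expansion, since every power of two is a square or a sum of two equal squares. Put the square roots in new coordinates used only by $x_y$. The diagonal is now correct, and the points are distinct.

By (1), for every nonempty $S$,
$$\mathrm{SSE}(S)=\sum_{y\in S}\|x_y\|^2-\lambda+\frac{F(S)}{|S|}.$$
The total SSE of a split is therefore its $F$-cost plus a quantity that depends only on the set being split. ∎
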